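\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\fac}{\mathcal{F}}
\newcommand{\cli}{\mathcal{C}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the 1.7245 Ratio for the\\
Fault-Tolerant Facility Placement Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

An instance of the \emph{Fault-Tolerant Facility Placement} problem
(FTFP) consists of a set $\fac$ of $n$ \emph{sites} and a set $\cli$ of
\emph{clients} in a metric space. Any number of facilities may be opened
at site $i$, at a price of $f_i\geq 0$ each. Client $j$ has a positive
integer \emph{demand} $r_j$ and must be connected to $r_j$ distinct open
facilities, which may share a site. Each connection from $j$ to a
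facility at $i$ costs the distance $d_{ij}$. The goal is to minimize the
total cost of openings and connections.

The case of unit demands is the uncapacitated facility location problem
(UFL). The variant that allows only one facility per site is
Fault-Tolerant Facility Location (FTFL). Demands in FTFL cannot exceed
$n$, whereas in FTFP they may be exponential in the input length.

For UFL, Shmoys, Tardos and Aardal~\cite{STA} obtained the first constant
ratio, $3.16$. Later improvements include $1.736$ by Chudak and
Shmoys~\cite{CS}, $1.582$ by Sviridenko~\cite{Svi}, $1.5$ by Byrka and
Aardal~\cite{BA} and $1.488$ by Li~\cite{Li}. Hajiaghayi, Mahdian and
Mirrokni~\cite{HMM}, building on a $k$-median result of OpenAI, recently
attained the hardness threshold $1.463\ldots$\,.

For FTFL, the logarithmic ratio of Jain and Vazirani~\cite{JV} was reduced
to a constant by Guha, Meyerson and Munagala~\cite{GMM}, to $2.076$ by
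Swamy and Shmoys~\cite{SS}, and to $1.7245$ by Byrka, Srinivasan and
Swamy~\cite{BSS}. The last algorithm builds a laminar family of clusters
and applies dependent rounding along it. Its analysis needs a theorem
comparing dependent with independent rounding, and a separate argument
for a class of special clients.

FTFP is due to Xu and Shen~\cite{XS}. Yan and Chrobak~\cite{YC11} proved
that it has a $1.7245$-approximation algorithm, by reducing the demands
to polynomial size and then invoking~\cite{BSS}. Better ratios have
followed. Yan and Chrobak~\cite{YC12} reached $1.575$ by partitioning
clients adaptively into unit demands. Rybicki and Byrka~\cite{RB} reached
$1.515$ using a clustering that tracks residual demands, dependent
rounding, and a numerically solved factor-revealing LP. Both papers
retain a demand reduction.

We give a short, self-contained proof of the $1.7245$ theorem
of~\cite{YC11}. Our approach is to round without looking at the demands.
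We cut the scaled fractional openings into bundles of mass one, always
from a smallest ball that contains enough mass, and draw one facility
from each bundle independently. The proof needs no algorithm for FTFL, no
reduced instance, no dependent rounding and no assignment of demands to
clusters. The only outside result it uses is that linear programs can be
solved in polynomial time. Sections~\ref{sec:reduction}
and~\ref{sec:large}, on which the main proof does not depend, recover the
two other results of~\cite{YC11}.

The ingredients have precedents. The smallest-ball rule is that of Fair
Greedy Capture, which Ebadian and Micha~\cite{EM} designed for selecting
citizens' panels, adapting Chen et al.~\cite{CFLM}. Drawing one facility
per cluster goes back to~\cite{CS}. Unit bundles built from the demands,
and the observation that each takes at most one unit from a client's
neighborhood, appear in~\cite{YC12,HHLLS}. Scaling the LP solution and
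writing connection costs as integrals are familiar
from~\cite{Svi,BA,Li}. Inequality~\eqref{eqn:shortfall} below is
essentially Theorem~3 of~\cite{BSS}, and condition~\eqref{eqn:gamma} is
equivalent to the one that determines their constant. Our contribution is
to show that a single partition, chosen regardless of the demands, serves
all clients at this ratio, and to give a short analysis of it.

\section{The LP Relaxation}

We use the standard relaxation, in which $y_i$ counts the facilities at
site $i$ and $x_{ij}$ counts those among them that serve client $j$:
\begin{alignat}{3}
  &\textrm{minimize} &\quad& \cost(x,y)=\textstyle\sum_{i} f_iy_i
     +\sum_{i,j} d_{ij}x_{ij} \label{eqn:lp}\\
  &\textrm{subject to} && \textstyle\sum_{i} x_{ij}=r_j,
     &\quad& \forall j\in\cli, \notag\\
  & && 0\leq x_{ij}\leq y_i, && \forall i\in\fac,\ j\in\cli. \notag
\end{alignat}
Fix an optimal solution $(x,y)$. Its value $\LP^\ast$ is at most the
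integral optimum $\OPT$.

The \emph{ball} of radius $t\geq 0$ around client $j$ is
$B_j(t)=\{i\in\fac: d_{ij}\leq t\}$. For a vector $z$ indexed by sites,
$z(B)=\sum_{i\in B}z_i$ is its \emph{mass} in $B$. We write
$a^+=\max\{a,0\}$.

\section{A Direct 1.7245-Approximation Algorithm}\label{sec:main}

This section proves the main theorem of~\cite{YC11} in the following form.

\begin{theorem}\label{thm:main}
For every metric FTFP instance, with arbitrary demands given in binary, a
solution of cost at most $1.7245\cdot\LP^\ast$ can be computed in
deterministic polynomial time.
\end{theorem}

We give a randomized algorithm and remove the randomness at the end. Let
$\gamma=1.7245$. Since $e^{-1}<0.3679$ and $e^{-\gamma}<0.1783$, we have
\begin{equation}\label{eqn:gamma}
  1+e^{-1}+2e^{-\gamma}\leq\gamma .
\end{equation}

The algorithm writes $\gamma y$ as a sum of nonnegative vectors, called
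\emph{bundles}. It starts with $z=\gamma y$ and subtracts each bundle from
$z$ as it is taken.
\begin{enumerate}
\item For each site $i$, take $\floor{\gamma y_i}$ bundles, each
  consisting of one unit of mass at $i$.
\item While $z(\fac)\geq 1$, find a ball $B_k(s)$ with $z(B_k(s))\geq 1$
  whose radius $s$ is smallest over all clients $k$, and take any bundle
  $p\leq z$ of mass one supported in this ball.
\item Take the rest of $z$, whose mass is less than one, as the last
  bundle.
\end{enumerate}
Each bundle $p$ now independently opens at most one new facility,
choosing site $i$ with probability $p_i$. Thus every bundle but the last
opens exactly one. Each client $j$ is connected to its $r_j$ nearest open
facilities.

The bundles sum to $\gamma y$, so the expected opening cost is
$\gamma\sum_i f_iy_i$. To study the connections, fix a client $j$, write
$r=r_j$, and let $N(t)$ be the number of facilities opened in $B_j(t)$.
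Define
\begin{equation*}
  u(t)=\frac{\gamma}{r}\sum_{i\in B_j(t)}x_{ij}
  \qquad\text{and}\qquad
  T=\min\{t\geq 0: u(t)\geq 1\}.
\end{equation*}
The step function $u$ is nondecreasing and eventually equals $\gamma$.
Since $x_{ij}\leq y_i$, we have $\gamma y(B_j(t))\geq r\,u(t)$.

We first claim that, for every outcome of the draws,
\begin{equation}\label{eqn:backup}
  N(3T)\geq r .
\end{equation}
In particular, the solution is always feasible. Let $B=B_j(T)$, and
consider the bundles taken at moments when $z(B)\geq 1$. They come from
Steps~1 and~2, so each has mass one. Together they bring $z(B)$ from at
least $r$ to below $1$, so at least $r$ of them have a site of $B$ in
their support. Let $p$ be such a bundle, with $p_{i'}>0$ and $i'\in B$.
If $p$ comes from Step~1, it opens its facility at $i'$. Otherwise it is
supported in a ball $B_k(s)$ with $s\leq T$, because $B$ was a candidate
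when that ball was chosen. The site $i$ drawn from $p$ then satisfies
$d_{ij}\leq d_{ik}+d_{i'k}+d_{i'j}\leq 3T$. Distinct bundles open
distinct facilities, even if they draw the same site, and
\eqref{eqn:backup} follows.\footnote{This step uses the freedom to open
several facilities at a site, so the argument does not cover FTFL.}

Next we claim that, for every $t\geq 0$,
\begin{equation}\label{eqn:shortfall}
  \E\,(r-N(t))^+\leq r\,e^{-u(t)} .
\end{equation}
Bernoulli's inequality gives $(1-m/r)^+\leq(1-1/r)^m$ for all integers
$m\geq 0$, with $0^0=1$. Also, $N(t)$ is a sum of independent indicators,
one for each bundle $p$, with means $p(B_j(t))$. Hence
\begin{equation*}
  \E\Bigl(1-\frac{N(t)}{r}\Bigr)^{+}
  \leq \E\Bigl(1-\frac1r\Bigr)^{N(t)}
  =\prod_p\Bigl(1-\frac{p(B_j(t))}{r}\Bigr)
  \leq e^{-\gamma y(B_j(t))/r}
  \leq e^{-u(t)},
\end{equation*}
which is \eqref{eqn:shortfall}.

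We can now bound the connection cost $C_j$ of client $j$. The function
$v+e^{-v}$ increases for $v\geq 0$, and we have $u<1$ on $[0,T)$ and
$u\leq\gamma$ everywhere. So, by \eqref{eqn:gamma},
\begin{equation}\label{eqn:integral}
  \int_0^{3T}\bigl(u(t)+e^{-u(t)}\bigr)\,dt
  \leq T(1+e^{-1})+2T(\gamma+e^{-\gamma})\leq 3T\gamma .
\end{equation}
Exactly $(r-N(t))^+$ of the connections of $j$ are longer than $t$, and
by \eqref{eqn:backup} none is longer than $3T$. Applying
\eqref{eqn:shortfall} and then \eqref{eqn:integral}, we get
\begin{align*}
  \E\,C_j=\int_0^{3T}\E\,(r-N(t))^+\,dt
  &\leq r\int_0^{3T}e^{-u(t)}\,dt
   \leq r\int_0^{3T}\bigl(\gamma-u(t)\bigr)\,dt\\
  &=\gamma\int_0^{3T}\sum_{i:\,d_{ij}>t}x_{ij}\,dt
   \leq\gamma\sum_{i}d_{ij}x_{ij}.
\end{align*}
Summing over the clients and adding the opening cost, we conclude that
the expected total cost is at most $\gamma\cdot\LP^\ast$.

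The running time is polynomial however large the demands are. The bundles
of Step~1 involve no randomness, so we store only their number at each
site. After Step~1 we have $z(\fac)<n$, so Steps~2 and~3 produce at most
$n$ bundles. Each radius in Step~2 is one of the distances $d_{ik}$, and
filling each bundle greedily, site by site, creates no new denominators.
A client finds its connections by scanning the sites in order of
distance.

Finally, the method of conditional expectations makes the algorithm
deterministic. Fix the at most $n$ random draws one at a time, each to a
possible outcome that minimizes the conditional expected cost. This
expectation can be computed exactly in polynomial time. Indeed, the
opening cost is linear in the draws, and
$C_j=\int_0^\infty(r-N(t))^+dt$ has an integrand that changes only at the
distances $d_{ij}$. For each such $t$, the count $N(t)$ is a known integer
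plus at most $n$ independent indicators, so its distribution is obtained
by convolution. The final solution costs at most
$\gamma\cdot\LP^\ast\leq 1.7245\cdot\OPT$, which proves
Theorem~\ref{thm:main}.

\section{Reduction to FTFL}\label{sec:reduction}

Yan and Chrobak derived their ratio from a general statement: \emph{if a
polynomial-time algorithm for metric FTFL has cost at most $\rho\geq 1$
times the optimum of its LP, then the same holds for metric FTFP.} Here
the LP for FTFL is \eqref{eqn:lp} with the added constraints $y_i\leq 1$.
For completeness we prove this too. We use their splitting of $(x,y)$,
but need only two copies of each site in place of up to $2n$.

Let $\hat y_i=(\floor{y_i}-1)^+$ and
$\hat x_{ij}=\min\{\floor{x_{ij}},\hat y_i\}$, and put $\bar x=x-\hat x$
and $\bar y=y-\hat y$. Then
\begin{equation*}
  0\leq\bar x_{ij}=\max\{x_{ij}-\floor{x_{ij}},\ x_{ij}-\hat y_i\}
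  \leq\bar y_i<2,
\end{equation*}
because the first term of the maximum is at most
$\min\{1,y_i\}\leq\bar y_i$ and the second is at most $y_i-\hat y_i$.
Make two copies of every site and give each copy half of $\bar y_i$ and
half of every $\bar x_{ij}$. This is a fractional FTFL solution of cost
$\cost(\bar x,\bar y)$ for the integer demands $r_j-\sum_i\hat x_{ij}$,
where clients with zero demand are dropped. Run the FTFL algorithm on
this instance and add $(\hat x,\hat y)$ to its output. The result meets
all the demands $r_j$ and costs at most
$\cost(\hat x,\hat y)+\rho\cdot\cost(\bar x,\bar y)\leq\rho\cdot\LP^\ast$.

\section{Rounding for Large Demands}\label{sec:large}

Let $R=\min_j r_j$. The last result of~\cite{YC11} is the ratio
$1+O(n/R)$, again obtained through FTFL. (Rybicki and Byrka~\cite{RB}
later gave a ratio that tends to $1$ as $R$ grows, independently of $n$.)
Scaling before rounding down gives $1+n/R$ with no subroutine.

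Put $\lambda=1+n/R$. Open $\floor{\lambda y_i}$ facilities at each site
$i$, and connect client $j$ to $\floor{\lambda x_{ij}}$ of them. The
number of connections of $j$ is
\begin{equation*}
  \sum_i\floor{\lambda x_{ij}}\geq\lambda r_j-n\geq r_j ,
\end{equation*}
and any surplus can be discarded. No variable has grown by more than a
factor of $\lambda$, so the cost is at most $(1+n/R)\cdot\LP^\ast$.

\begin{thebibliography}{99}

\bibitem{BA} J.~Byrka and K.~Aardal.
An optimal bifactor approximation algorithm for the metric uncapacitated
facility location problem.
\emph{SIAM J. Comput.}, 39(6):2212--2231, 2010.

\bibitem{BSS} J.~Byrka, A.~Srinivasan, and C.~Swamy.
Fault-tolerant facility location: a randomized dependent LP-rounding
algorithm. In \emph{IPCO}, pages 244--257, 2010. arXiv:1003.1295.

\bibitem{CFLM} X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala.
Proportionally fair clustering. arXiv:1905.03674, 2019.

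\bibitem{CS} F.~Chudak and D.~Shmoys.
Improved approximation algorithms for the uncapacitated facility location
problem. \emph{SIAM J. Comput.}, 33(1):1--25, 2003.

\bibitem{EM} S.~Ebadian and E.~Micha.
Boosting sortition via proportional representation.
arXiv:2406.00913, 2024.

\bibitem{GMM} S.~Guha, A.~Meyerson, and K.~Munagala.
A constant factor approximation algorithm for the fault-tolerant facility
location problem. \emph{J. Algorithms}, 48(2):429--440, 2003.

\bibitem{HHLLS} M.~Hajiaghayi, W.~Hu, J.~Li, S.~Li, and B.~Saha.
A constant factor approximation algorithm for fault-tolerant $k$-median.
In \emph{SODA}, 2014. arXiv:1307.2808.

\bibitem{HMM} M.~Hajiaghayi, M.~Mahdian, and V.~Mirrokni.
Metric facility location at the approximation threshold.
arXiv:2611.35229, 2026.

\bibitem{JV} K.~Jain and V.~Vazirani.
An approximation algorithm for the fault tolerant metric facility
location problem. \emph{Algorithmica}, 38(3):433--439, 2003.

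\bibitem{Li} S.~Li.
A 1.488 approximation algorithm for the uncapacitated facility location
problem. \emph{Inf. Comput.}, 222:45--58, 2013.

\bibitem{RB} B.~Rybicki and J.~Byrka.
Improved approximation algorithm for fault-tolerant facility placement.
arXiv:1311.6615, 2013.

\bibitem{STA} D.~Shmoys, \'E.~Tardos, and K.~Aardal.
Approximation algorithms for facility location problems.
In \emph{STOC}, pages 265--274, 1997.

\bibitem{Svi} M.~Sviridenko.
An improved approximation algorithm for the metric uncapacitated facility
location problem. In \emph{IPCO}, pages 240--257, 2002.

\bibitem{SS} C.~Swamy and D.~Shmoys.
Fault-tolerant facility location.
\emph{ACM Trans. Algorithms}, 4(4), 2008.

\bibitem{XS} S.~Xu and H.~Shen.
The fault-tolerant facility allocation problem.
In \emph{ISAAC}, pages 689--698, 2009.

\bibitem{YC11} L.~Yan and M.~Chrobak.
New results on the fault-tolerant facility placement problem.
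arXiv:1108.5471, 2011.

\bibitem{YC12} L.~Yan and M.~Chrobak.
LP-rounding algorithms for the fault-tolerant facility placement problem.
arXiv:1205.1281, 2012.

\end{thebibliography}

\end{document}
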